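\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\begin{center}
{\large\bfseries A Short Proof of Constrained Approximation\\[3pt] by Holomorphic Cauchy Networks\par}
\vspace{8pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Holomorphic Cauchy Networks represent the stationary log transforms of a reflected Brownian motion by a few rational subnetworks shared among coordinates and boundary faces. \citet{Wang2026} proved that they approximate holomorphic targets and their first derivatives on compact polydiscs, with exact structural constraints and denominators bounded away from zero. We give a shorter proof of the full theorem. One difference quotient shows that the closed span of the reciprocals $1/u$ of zero-free affine functions contains every $x^\alpha/u^{|\alpha|+1}$. Taking $u$ equal to one at a chosen embedding and large at the others produces a monomial and selects its embedding at the same time. The denominator bound then follows from an exact rescaling, which also allows the original margin $\frac34s_*^2$ to be replaced by any constant. The argument needs no roots-of-unity filter, polarization identity, or Lagrange interpolation, and the only theorem it quotes is the convergence of Taylor series.
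\end{abstract}

\section{Introduction}\label{sec:intro}
The stationary law of a reflected Brownian motion describes long-run congestion in a stochastic network, but it is seldom known in closed form. \citet{DaiZhang2026} compute it by training neural networks to satisfy the basic adjoint relationship, which links one interior Laplace transform to $d$ boundary transforms. The Holomorphic Cauchy Networks (HCNs) of \citet{Wang2026} represent the logarithms of these transforms using a complex version of the activation of \citet{LiXiaZhang2025}. A single subnetwork serves many coordinates or faces, which it tells apart through embedding vectors appended to its input.

The main theorem of \citet{Wang2026} shows that this sharing loses no approximation power. Its proof builds powers of affine forms with a roots-of-unity filter and passes to monomials by polarization. It then merges the targets into joint polynomials by Lagrange interpolation over the embeddings, and approximates these on an enlarged polydisc where all preactivations are kept small. We know of no other proof in the literature. Our aim is to replace these constructions with one formula.

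Two established ideas are relevant. The first is that differentiating a hidden unit with respect to its weights produces monomials \citep{LeshnoEtAl1993,Mhaskar1996}. Complex versions appear in \citet{GeuchenVoigtlaender2023} and \citet{ParkWojtowytsch2022}. The latter is the closest in method to ours: it covers convergence of derivatives and comments on the activation $1/z$ in one variable. The second idea is that one network can serve several tasks by approximating a sum of targets multiplied by task indicators \citep{AgarwalaEtAl2021,SandnesEtAl2023}. The task embedding acts as a bias on the hidden units \citep{SandnesEtAl2023}, and using such a bias to silence units is a familiar device in multi-task learning.

For the Cauchy activation, one computation does both jobs. If the first idea is applied only near a fixed preactivation, it gives polynomials, and the embeddings must still be interpolated. We instead apply it to $1/u$ for \emph{every} affine $u$ without zeros on the inputs in use. The result is $x^\alpha/u^{|\alpha|+1}$, whose denominator supplies the task indicator. No denominator margin has to be tracked along the way, because it can be arranged afterwards without changing the function. We retain three elementary devices from \citet{Wang2026}: cancelling one pole of the activation against its numerator, separating the embeddings by a linear functional, and the final triangle inequality for anchored errors.

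Section~\ref{sec:method} recalls the architecture and states the theorem. Section~\ref{sec:discussion} compares the two proofs, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proof.

\section{Constrained Approximation by Cauchy Networks}\label{sec:method}
The definitions in this section are those of \citet{Wang2026}. All derivatives are complex derivatives.

\subsection{Cauchy blocks}
Fix $s_{\min}>0$. A \emph{Cauchy block} of width $H$ is a function of a complex vector $\xi$ of the form
\begin{equation}\label{eq:block}
q(\xi)=w_0+\sum_{\nu=1}^H w_\nu\,\frac{a_\nu z_\nu(\xi)+\beta_\nu}{z_\nu(\xi)^2+s_\nu^2},
\end{equation}
where $w_\nu,a_\nu,\beta_\nu\in\CC$ and the preactivations $z_\nu$ are complex affine functions. The scale $s_\nu=\operatorname{softplus}(\rho_\nu)+s_{\min}$, $\rho_\nu\in\RR$, can take any value above $s_{\min}$. The \emph{raw denominators} are the quantities $z_\nu(\xi)^2+s_\nu^2$, before any cancellation.

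\subsection{Shared coordinate and interaction architectures}
Let $m_1,\ldots,m_d>0$ be the boundary masses, and let $e_1,\ldots,e_d\in\CC^{p_e}$ and $b_1,\ldots,b_d\in\CC^{p_b}$ be the coordinate and face embeddings. The \emph{coordinate architecture} uses two Cauchy blocks and takes $f_k=f_k^{\rm coord}$, where
\begin{align}
f_0^{\rm coord}(\theta)&=\sum_{j=1}^d\bigl[q_{\rm int}(\theta_j,e_j)-q_{\rm int}(0,e_j)\bigr],\label{eq:c0}\\
f_k^{\rm coord}(\theta)&=\log m_k+\sum_{j\ne k}\bigl[q_{\rm bd}(\theta_j,e_j,b_k)-q_{\rm bd}(0,e_j,b_k)\bigr],\qquad 1\le k\le d.\label{eq:ck}
\end{align}
The \emph{interaction architecture} adds two more blocks. With $\theta_{-k}$ denoting $\theta$ without its $k$th entry,
\begin{align}
f_0(\theta)&=f_0^{\rm coord}(\theta)+g_{\rm int}(\theta)-g_{\rm int}(0),\label{eq:g0}\\
f_k(\theta)&=f_k^{\rm coord}(\theta)+g_{\rm bd}(\theta_{-k},b_k)-g_{\rm bd}(0,b_k),\qquad 1\le k\le d.\label{eq:gk}
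\end{align}
The subtracted values are called \emph{anchors}. The \emph{required inputs from} a set $S$ are the arguments passed to the blocks in these formulas as $\theta$ ranges over $S$, anchors included. Each anchored difference vanishes at $\theta=0$, and $\theta_k$ does not occur in $f_k$. Hence, whenever the evaluations are defined, the transforms $\widehat\phi_k=e^{f_k}$ satisfy
\begin{equation}\label{eq:identities}
\widehat\phi_0(0)=1,\qquad \widehat\phi_k(0)=m_k,\qquad \partial_{\theta_k}f_k=0,\qquad 1\le k\le d.
\end{equation}

\subsection{Approximation with exact constraints and a prescribed margin}
For a function $F$ holomorphic near a closed polydisc $L$, put
\[
\|F\|_{1,L}=\max\Bigl\{\sup_L|F|,\ \max_j\sup_L|\partial_jF|\Bigr\}.
\]
Fix $c\in\CC^d$ and radii with $|c_j|<r_j<r_j^+<\infty$, and set
\[
K_j=\{z:|z-c_j|\le r_j\},\qquad U_j=\{z:|z-c_j|<r_j^+\},\qquad K=\prod_{j=1}^dK_j,\qquad U=\prod_{j=1}^dU_j.
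\]
In particular $0\in K$. The targets $F_0,\ldots,F_d$ are holomorphic on $U$. We assume that $F_0(0)=0$ and, for $k\ge1$, that $F_k(0)=\log m_k$ and $F_k$ does not depend on $\theta_k$.

\begin{theorem}[Constrained HCN approximation]\label{thm:approx}
Let $d\ge2$ and $p_e,p_b\ge1$. Fix pairwise distinct embeddings $e_1,\ldots,e_d$ and pairwise distinct embeddings $b_1,\ldots,b_d$. Let $\eta>0$, $s_*>s_{\min}$, and $\Delta>0$.
\begin{enumerate}
\item[(i)] \textbf{Separable targets.} Suppose that
\[
F_0(\theta)=\sum_{j=1}^dh_j(\theta_j),\qquad F_k(\theta)=\log m_k+\sum_{j\ne k}h_{kj}(\theta_j),\qquad 1\le k\le d,
\]
where $h_j$ and $h_{kj}$ are holomorphic on $U_j$ and vanish at $0$. Then there are finite-width blocks for which the coordinate architecture \eqref{eq:c0}--\eqref{eq:ck} satisfies
\begin{equation}\label{eq:bound}
\max_{0\le k\le d}\|f_k-F_k\|_{1,K}<\eta.
\end{equation}
\item[(ii)] \textbf{General targets.} Without separability, there are finite-width blocks for which the interaction architecture \eqref{eq:g0}--\eqref{eq:gk} satisfies \eqref{eq:bound}. The blocks $q_{\rm int}$ and $q_{\rm bd}$ may be prescribed, as long as their raw denominators do not vanish at the required inputs from $U$.
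\end{enumerate}
In either case \eqref{eq:identities} holds exactly. Every constructed block has all its scales equal to $s_*$, and its raw denominators have modulus at least $\Delta$ at all required inputs from $K$, anchors included.
\end{theorem}

Theorem~1 of \citet{Wang2026} is the case $\Delta=\frac34s_*^2$. All four blocks come from a single statement, Lemma~\ref{lem:shared}, which is proved in three steps. A difference quotient produces $x^\alpha/u^{|\alpha|+1}$, a choice of $u$ isolates one embedding, and a rescaling turns each $1/u$ into a hidden unit with margin $\Delta$.

\section{Discussion}\label{sec:discussion}
\textbf{Comparison with the original proof.} Table~\ref{tab:compare} lists what each argument uses. The original proof approximates on a polydisc that encloses all the embeddings, so it must first extend the targets to that polydisc. Ours works only at the embeddings themselves. This leaves room for large preactivations, where the decay of the activation separates the embeddings.

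\begin{table}[htbp]\centering\small
\caption{Ingredients of the two proofs. Both approximate the targets by Taylor polynomials.}\label{tab:compare}
\begin{tabularx}{\linewidth}{lXX}\toprule
Task & \citet{Wang2026} & Appendix~\ref{app:proofs}\\\midrule
Monomials & Roots-of-unity filter with a remainder bound, then polarization & One difference quotient, giving \eqref{eq:key}\\
Shared embeddings & Lagrange polynomials and joint polynomials in arguments and embeddings & One choice of $u$ in \eqref{eq:key}\\
Derivatives of blocks & Cauchy estimates on an enlarged polydisc & Included in the same limits\\
Denominator margin & Small preactivations on an enclosing set & The identity \eqref{eq:unit}, applied last\\\bottomrule
\end{tabularx}
\end{table}

\textbf{Margins and poles.} The rescaling \eqref{eq:unit} enlarges a raw denominator without moving the pole of $1/u$, so a margin does not by itself measure the distance to the poles. The proof can keep the poles away as well. It is unchanged if the set $X$ in Lemma~\ref{lem:shared} is replaced by $C\times\{y_1,\ldots,y_N\}$ for any compact $C$ containing every $L_\ell$. In particular, the margin can be imposed at all required inputs from $\overline U$.

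\textbf{Scope.} Like the original, Theorem~\ref{thm:approx} is an existence result for fixed embeddings and gives no bound on the weights. Our blocks may have poles at other values of the embedding variable. The original construction also avoids poles on a set enclosing the embeddings, a property that the theorem does not assert or need.

\section{Conclusion}\label{sec:conclusion}
The reciprocal of any zero-free affine function is a Cauchy unit with as large a margin as desired. The weight derivatives of these reciprocals give both the monomials and the selection of embeddings. These two facts, with Taylor's theorem, prove the constrained approximation theorem for both HCN architectures.

\begin{thebibliography}{10}\small
\bibitem[Agarwala et~al.(2021)]{AgarwalaEtAl2021}
A.~Agarwala, A.~Das, B.~Juba, R.~Panigrahy, V.~Sharan, X.~Wang, and Q.~Zhang.
One network fits all? Modular versus monolithic task formulations in neural networks.
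In \emph{ICLR}, 2021. arXiv:2103.15261.

\bibitem[Dai and Zhang(2026)]{DaiZhang2026}
J.~Dai and Z.~Zhang.
Deep learning method for stationary distribution of reflected Brownian motion.
arXiv:2607.08091, 2026.

\bibitem[Geuchen and Voigtlaender(2023)]{GeuchenVoigtlaender2023}
P.~Geuchen and F.~Voigtlaender.
Optimal approximation using complex-valued neural networks.
arXiv:2303.16813, 2023.

\bibitem[H\"ormander(1990)]{Hormander1990}
L.~H\"ormander.
\emph{An Introduction to Complex Analysis in Several Variables}.
North-Holland, third edition, 1990.

\bibitem[Leshno et~al.(1993)]{LeshnoEtAl1993}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Li et~al.(2025)]{LiXiaZhang2025}
X.~Li, Z.~Xia, and H.~Zhang.
Cauchy activation function and XNet.
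\emph{Neural Networks}, 2025. arXiv:2409.19221.

\bibitem[Mhaskar(1996)]{Mhaskar1996}
H.~N.~Mhaskar.
Neural networks for optimal approximation of smooth and analytic functions.
\emph{Neural Computation}, 8(1):164--177, 1996.

\bibitem[Park and Wojtowytsch(2022)]{ParkWojtowytsch2022}
J.~Park and S.~Wojtowytsch.
Qualitative neural network approximation over $\RR$ and $\CC$: Elementary proofs for analytic and polynomial activation.
arXiv:2203.13410, 2022.

\bibitem[Sandnes et~al.(2023)]{SandnesEtAl2023}
A.~T.~Sandnes, B.~Grimstad, and O.~Kolbj{\o}rnsen.
Multi-task neural networks by learned contextual inputs.
arXiv:2303.00788, 2023.

\bibitem[Wang(2026)]{Wang2026}
K.~Wang.
Holomorphic Cauchy networks for efficient stationary tail computation in high-dimensional reflected Brownian motions.
arXiv:2610.36558, 2026.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\section{Proof of the Approximation Theorem}\label{app:proofs}
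We quote one fact. If $A$ is holomorphic on an open polydisc, then its Taylor polynomials about the center converge to $A$ uniformly on compact subsets \citep[Theorem~2.2.6]{Hormander1990}. Applied to $A$ and to each $\partial_jA$, this gives convergence in $\|\cdot\|_{1,L}$ for every closed polydisc $L$ inside the open one.

\subsection{One block for finitely many targets}

\begin{lemma}[Shared approximation]\label{lem:shared}
Let $y_1,\ldots,y_N\in\CC^{p'}$ be distinct labels. For each $\ell$, let $L_\ell\subset\CC^p$ be a closed polydisc and let $A_\ell$ be holomorphic on an open polydisc containing $L_\ell$. Given $\delta,\Delta>0$ and $s_*>s_{\min}$, there is a Cauchy block $q(x,y)$ with all scales equal to $s_*$ such that
\begin{equation}\label{eq:slices}
\|q(\cdot,y_\ell)-A_\ell\|_{1,L_\ell}<\delta,\qquad 1\le\ell\le N,
\end{equation}
and all its raw denominators have modulus at least $\Delta$ on $X=\bigcup_\ell L_\ell\times\{y_\ell\}$.
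\end{lemma}

\begin{proof}
We work in the space of tuples $(G_1,\ldots,G_N)$ with $G_\ell$ holomorphic near $L_\ell$, normed by $\max_\ell\|G_\ell\|_{1,L_\ell}$. A function $G(x,y)$ is identified with its tuple of slices $G(\cdot,y_\ell)$. Call an affine function $u(x,y)$ \emph{admissible} if it has no zero on the compact set $X$. Let $V$ be the closed linear span of the functions $1/u$ with $u$ admissible.

\emph{Step 1: Differentiate.} We claim that, for every multi-index $\alpha$,
\begin{equation}\label{eq:key}
\frac{x^\alpha}{u^{|\alpha|+1}}\in V\qquad\text{for all admissible }u.
\end{equation}
For $\alpha=0$ this holds by definition. Assume it for $\alpha$ and put $n=|\alpha|+1$. If $u$ is admissible, then by compactness so is $u-\varepsilon x_j$ for $|\varepsilon|\le\varepsilon_0$, with some $\varepsilon_0>0$. Hence
\[
V\ni\frac1\varepsilon\left(\frac{x^\alpha}{(u-\varepsilon x_j)^n}-\frac{x^\alpha}{u^n}\right)\longrightarrow n\,\frac{x_jx^\alpha}{u^{n+1}}\qquad(\varepsilon\to0).
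\]
The convergence is in norm: once $\varepsilon$ is cancelled, the quotient is a polynomial divided by $u^n(u-\varepsilon x_j)^n$, so it and its $x$-derivatives are uniformly continuous on $\{|\varepsilon|\le\varepsilon_0\}\times X$. Since $V$ is closed, \eqref{eq:key} follows by induction.

\emph{Step 2: Select a label.} Choose a linear functional $\lambda$ that takes distinct values at the labels; this excludes only finitely many hyperplanes of functionals. Fix $\ell$ and take
\[
u=1+T\lambda(y-y_\ell).
\]
This function is constant on each slice. The constant is $1$ on slice $\ell$, and on every other slice its modulus tends to infinity as $T\to\infty$. Thus $u$ is admissible for large $T$, and the function in \eqref{eq:key} converges in norm to $(0,\ldots,0,x^\alpha,0,\ldots,0)$, with $x^\alpha$ in position $\ell$. So $V$ contains every tuple of polynomials, and by Taylor approximation it contains $(A_1,\ldots,A_N)$. By the definition of $V$, some finite sum $q=\sum_\nu v_\nu/u_\nu$, with $v_\nu\in\CC$ and $u_\nu$ admissible, satisfies \eqref{eq:slices}.

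\emph{Step 3: Rescale.} For $M>0$, put $z_\nu=Mu_\nu+\ii s_*$. Then
\begin{equation}\label{eq:unit}
z_\nu^2+s_*^2=Mu_\nu\,(Mu_\nu+2\ii s_*),\qquad
\frac1{u_\nu}=M\,\frac{z_\nu+\ii s_*}{z_\nu^2+s_*^2}.
\end{equation}
The finitely many $|u_\nu|$ are bounded away from zero on $X$. For large $M$, the first identity therefore gives $|z_\nu^2+s_*^2|\ge\Delta$ on $X$. The second writes $q$ in the form \eqref{eq:block}, with $w_0=0$, $w_\nu=Mv_\nu$, $a_\nu=1$, $\beta_\nu=\ii s_*$, and $s_\nu=s_*$.
\end{proof}

\subsection{Assembly of the two architectures}
We apply Lemma~\ref{lem:shared} with the given $s_*$ and $\Delta$, and with $\delta=\eta/(2d)$. In every application below, $0\in L_\ell$ and $A_\ell(0)=0$. Writing $E=q(\cdot,y_\ell)-A_\ell$, we therefore have
\begin{equation}\label{eq:anchor}
\|q(\cdot,y_\ell)-q(0,y_\ell)-A_\ell\|_{1,L_\ell}=\|E-E(0)\|_{1,L_\ell}<2\delta=\eta/d.
\end{equation}
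Each $L_\ell$ will be a product of some of the discs $K_j$, so the same bound holds in $\|\cdot\|_{1,K}$. The required inputs from $K$, anchors included, will lie in the corresponding set $X$. The lemma thus provides the scales and margins, and \eqref{eq:identities} holds because all evaluations are defined. Only \eqref{eq:bound} remains to be checked.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(i)]
Obtain $q_{\rm int}$ from the labels $e_j$ and the targets $h_j$ on $K_j$. Obtain $q_{\rm bd}$ from the distinct labels $(e_j,b_k)$, $j\ne k$, and the targets $h_{kj}$ on $K_j$. Each $f_k-F_k$ is a sum of at most $d$ errors of the form \eqref{eq:anchor}, which gives \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(ii)]
If the coordinate blocks are not prescribed, let each be the zero block with one unit of scale $s_*$ and constant preactivation $\sqrt\Delta$. In either case, $A_k=F_k-f_k^{\rm coord}$ is holomorphic on $U$ and vanishes at $0$, and for $k\ge1$ it is a function of $\theta_{-k}$ alone. Obtain $g_{\rm int}$ from the single target $A_0$ on $K$, absorbing its constant label into the preactivations. Obtain $g_{\rm bd}$ from the labels $b_k$ and the targets $A_k$ on $\prod_{j\ne k}K_j$. Each $f_k-F_k$ is one error of the form \eqref{eq:anchor}, which gives \eqref{eq:bound}.
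\end{proof}

\end{document}
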